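\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{\underline{\bf Theorem}}
\newtheorem{Lem}{\underline{\bf Lemma}}
\newtheorem{Cor}{\underline{\bf Corollary}}
\newtheorem{Assmp}{\underline{\bf Assumptions}}
\newtheorem{Rem}{\underline{\bf Remark}}

\def\eE{\mathbb{E}}
\def\rR{\mathbb{R}}
\def\trans{^{\rm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Normal}{Normal}
\DeclareMathOperator{\Bet}{Beta}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Gaussian Processes\\ Conditioned on Mutual Orthogonality:\\[4pt]
The Column Spaces of Subspace-Constrained Priors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The cumulative subspace-constrained (CSC) prior for the mode matrices of a Tucker model draws each column from a Gaussian process conditioned to be orthogonal to the earlier columns. Its Gibbs sampler instead conditions each column on all the others. We ask whether the column space eventually captures any given function as the rank $r$ grows, and show that the two constructions give different answers. For polynomially decaying spectra, the span of the CSC columns captures every function. Under the law targeted by the sampler, it captures only a fixed fraction of the squared norm of every function. We compute this fraction exactly. For Brownian motion it is given by complete elliptic integrals and is about $0.458$. The result follows from an explicit limit for the variance of a column at every frequency, determined by two scalar equations. We also prove finite-rank bounds that hold for every kernel. They show that the sampled prior suppresses the leading eigenvalues of the kernel, that an intrinsic prior becomes proper exactly when its null space has dimension at most $r-2$, and that redundant columns impose a floor of order $\sqrt{r/N}$ on the posterior contraction rate for a smooth direction, however strongly those columns are shrunk.
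\end{abstract}

\noindent\underline{\bf Key Words}:
Brownian motion,
Gaussian processes,
Gibbs sampling,
Orthogonal matrices,
Overfitted rank,
Posterior contraction,
Tensor factorization

\section{Introduction}

Factor and tensor models for functional data often require a small number of smooth, mutually orthogonal functions. A convenient Bayesian treatment gives each function a Gaussian process prior and imposes orthogonality through linear constraints, which preserves conjugacy. The number of functions is rarely known, so it is set generously and the surplus is shrunk toward zero. This article determines what such a prior says about the individual functions and about their span.

\paragraph{Motivation.}
\citet{RS} define the cumulative subspace-constrained (CSC) distribution of a $d\times r$ mode matrix one column at a time, conditioning each Gaussian column to be orthogonal to its predecessors. For computation, they take the full conditional of a column to be the Gaussian constrained to be orthogonal to all the other columns. These conditionals do define a joint law, but it is not the CSC law. It is the law $\Pi_r$ of $r$ independent Gaussian processes conditioned on all their inner products being zero.

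The range of tensors that a Tucker decomposition can represent depends on a mode matrix only through its column space. We therefore ask: \emph{as the rank grows, does the prior column space eventually contain any given function?} For independent columns with full support the answer is yes. One might expect orthogonality to help, since it prevents the columns from duplicating each other. Under $\Pi_r$ the answer is no.

\paragraph{Existing Methods.}
\citet{PJ} condition a single Gaussian process to be orthogonal to fixed functions. \citet{KMR} update loading curves by constrained Gaussian draws followed by normalization. The closest work to ours is that of \citet{MHD}, who penalize the squared inner products of independent Gaussian processes and show that the full conditionals tend to the constrained Gaussians as the tolerance vanishes. The law $\Pi_r$ is the zero-tolerance limit of their prior, and so is implicit in their work. Their results describe one function given the others, whereas we study the marginal law of a function and its dependence on the rank.

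Other priors orthogonalize by projection \citep{NRB,JDH}, which leaves the span of the underlying independent columns unchanged. For the polar projection, \citet{JDH} prove that the entries inherit the parent distribution when $r/d\to0$ and the parent correlation matrix has bounded norm. We consider conditioning, and we allow the unbounded eigenvalue ratios that arise when a fixed process is observed on a fine grid.

Given the column lengths, the normalizing constant of $\Pi_r$ is a spherical integral. For bounded spectra, its large-dimensional limit is characterized by a variational problem \citep{Mat,GZ}; see \citet{MM} for its numerical evaluation. We do not use this theory. In our setting the lengths are random, the spectrum is unbounded, and $d/r$ may diverge.

\paragraph{Our Proposed Approach.}
We use two arguments. The first is a monotonicity property of the marginal density of one column, which yields bounds for every kernel and every rank. The second changes the precision of a single coordinate. In the limit, the variance of that coordinate solves a quadratic equation. It is also monotone in the precision, and this forces the discriminant to have so many double zeros that all the variances are determined.

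Solving quadratic integration-by-parts identities for a matrix integral is an idea of \citet{BG}. Our identity has the same form as the quadratic Bethe equations of pairing models \citep{Far}. Its solution is parametrized as in the BCS equations that describe the large-size limit of those models \citep{Rich,RSD}. Our derivation is self-contained and assumes no form for the solution.

\paragraph{Key Statistical Contributions.}
(a) We identify the unique law with the constrained Gaussian conditionals and find the density of the CSC law with respect to it (Lemma~\ref{lem: laws}).
(b) For every kernel, we show that a column under $\Pi_r$ concentrates no more on the leading eigenvectors than a uniform vector in $\rR^{r-1}$ does on its leading coordinates (Theorem~\ref{thm: beta}). This gives an exact propriety threshold for intrinsic priors (Corollary~\ref{cor: proper}).
(c) We prove a lower bound on the posterior spread that holds for all data sets and all choices of the eigenvalues (Theorem~\ref{thm: posterior}).
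(d) We find the large-rank limit of the variance at every frequency (Theorem~\ref{thm: limit}).
(e) We answer the question about the column space for both laws (Theorem~\ref{thm: span}), and describe Brownian motions conditioned on mutual orthogonality (Corollary~\ref{cor: BM}).

\paragraph{Outline of the Paper.}
Section~\ref{sec: basics} collects facts about constrained Gaussians. Section~\ref{sec: laws} defines the two laws. Sections~\ref{sec: finite} and~\ref{sec: large} give the finite-rank and large-rank results. Section~\ref{sec: BM} treats Brownian motion, and Section~\ref{sec: discussion} is a discussion. The proofs are in the Supplementary Materials.

\section{Constrained Gaussian Basics}\label{sec: basics}

Let $\Sigma$ be a $d\times d$ positive definite covariance matrix and let $\Omega=\Sigma^{-1}$. We work in an eigenbasis, so that $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. The precisions are $\omega_k=1/\lambda_k$. We write $x(k)$ for the $k$th coordinate of a vector and $\|x\|$ for its Euclidean norm.

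If $Y$ is a $d\times m$ matrix of rank $m<d$, then $\Normal(0,\Sigma)$ conditioned on $Y\trans x=0$ is $\Normal\{0,C(Y)\}$, where
\[
C(Y)=\Sigma-\Sigma Y(Y\trans\Sigma Y)^{-1}Y\trans\Sigma .
\]
On the orthogonal complement of the columns of $Y$, the matrix $C(Y)$ is the inverse of the compression of $\Omega$. The following standard facts follow from this description and Cauchy interlacing.

\begin{Lem}\label{lem: basics}
(i) For every vector $f$, $f\trans C(Y)f=\max\{(f\trans y)^2/(y\trans\Omega y): y\neq0,\ Y\trans y=0\}$.
(ii) $C(Y)\preceq\Sigma$, and appending a column to $Y$ subtracts from $C(Y)$ a positive semidefinite matrix of rank at most one.
(iii) For $k\le d-m$, the $k$th largest eigenvalue of $C(Y)$ is at least $\lambda_{k+m}$.
\end{Lem}

\section{Sequential and Simultaneous Conditioning}\label{sec: laws}

Throughout, $d>r\ge2$ and $X=[x_1,\dots,x_r]$ has nonzero orthogonal columns. Put $w_\ell=\|x_\ell\|^2$, $u_\ell=x_\ell/\|x_\ell\|$ and $U=[u_1,\dots,u_r]$. We write $X_{1:\ell}$ for the first $\ell$ columns and $X_{-\ell}$ for all columns except the $\ell$th.

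\paragraph{The Sequential Law $Q_r$.}
The CSC law $Q_r$ of \citet{RS} is given by $x_1\sim\Normal(0,\Sigma)$ and $x_{\ell+1}\mid X_{1:\ell}\sim\Normal\{0,C(X_{1:\ell})\}$. The law of its first $\ell$ columns does not depend on $r$.

\paragraph{The Simultaneous Law $\Pi_r$.}
The Gibbs sampler uses the prior conditionals
\begin{equation}\label{eq: conditionals}
x_\ell\mid X_{-\ell}\sim\Normal\{0,C(X_{-\ell})\},\qquad \ell=1,\dots,r .
\end{equation}
Let $n=d-r+1$, and let $dU$ be the uniform distribution on orthonormal $r$-frames. Define
\begin{equation}\label{eq: Pi}
\nu(dX)=dU\prod_{\ell=1}^r w_\ell^{n/2-1}dw_\ell,\qquad
\Pi_r(dX)=\frac{1}{Z(\Omega)}\exp\Big\{-\frac12\tr(X\trans\Omega X)\Big\}\,\nu(dX),
\end{equation}
where $Z(\Omega)$ is the normalizing constant. The columns are exchangeable under $\Pi_r$.

\begin{Lem}\label{lem: laws}
(i) $\Pi_r$ is the only law with the conditionals \eqref{eq: conditionals}.

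(ii) For $r$ independent $\Normal(0,\Sigma)$ vectors, the vector $o$ of pairwise inner products has a bounded continuous density $g$. We have $g(0)=c_{d,r}\det(\Omega)^{r/2}Z(\Omega)$, where $c_{d,r}$ depends only on $d$ and $r$. The conditional law of the vectors given $o$ has a weakly continuous version, which equals $\Pi_r$ at $o=0$.

(iii) $\displaystyle \frac{dQ_r}{d\Pi_r}(X)\propto\prod_{\ell=1}^{r-1}\det\big(X_{1:\ell}\trans\Sigma X_{1:\ell}\big)^{1/2}$. In particular, $Q_r\ne\Pi_r$.
\end{Lem}

Part (iii) shows that, relative to $Q_r$, the law $\Pi_r$ favors columns that are short and rough. It is easier for independent processes to be orthogonal to such columns.

\begin{Rem}\label{rem: scales}
Replacing $\Sigma$ by $\sigma_\ell^2\Sigma$ in column $\ell$ multiplies that column by $\sigma_\ell$, under either construction. The law of $U$, and hence of the column space, is therefore unaffected by cumulative shrinkage of the scales. A singular $\Sigma$ arising from a basis expansion is covered by restricting to its range and taking $d$ to be its rank.
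\end{Rem}

\section{Finite-rank Properties}\label{sec: finite}

Expectations are under $\Pi_r$ unless stated otherwise. Changing the sign of a row of $X$ preserves $\Pi_r$. Hence $\cov(x_1)=\diag(v_1,\dots,v_d)$, where $v_k=\eE\,x_1(k)^2$.

\subsection{The Marginal Prior of a Column}

\begin{Thm}\label{thm: beta}
Let $1\le j\le r-2$, and write $x_1=(x',x'')$ with $x'\in\rR^j$. For every $\Sigma$, conditionally on $x''$ and $x'/\|x'\|$, the ratio $\|x'\|^2/\|x_1\|^2$ is stochastically dominated by $\Bet\{j/2,(r-1-j)/2\}$. For $r\ge5$,
\begin{equation}\label{eq: length}
\sum_{k\ge r}\lambda_k\ \le\ \eE\|x_1\|^2\ \le\ \min_{0\le j\le r-4}\frac{r-3}{r-3-j}\sum_{k>j}\lambda_k,
\qquad
\max_k v_k\le\frac{\eE\|x_1\|^2}{r-3}.
\end{equation}
\end{Thm}

Thus the expected squared length stays bounded even when $\lambda_1,\dots,\lambda_{r-4}$ tend to infinity. Under $Q_r$, in contrast, $\eE\|x_1\|^2=\sum_k\lambda_k$. The upper bound in \eqref{eq: length} has the form of the error bounds for randomized low-rank approximation in \citet{HMT}. Their test matrix has independent Gaussian entries, while here that role is played by the dependent columns $X_{-1}$.

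\begin{Cor}\label{cor: proper}
Let $\Omega$ be positive semidefinite with a null space of dimension $j$. Then \eqref{eq: Pi} defines a proper law if and only if $j\le r-2$.
\end{Cor}

The Laplacian of a connected graph therefore gives a proper prior as soon as $r\ge3$, with no adjustment of its diagonal. A second-difference penalty gives one as soon as $r\ge4$.

\subsection{The Cost of Redundant Columns}

The length of a column of a mode matrix can be absorbed by the core tensor, so we consider inference on its direction. To isolate the effect of the rank, suppose that one column is active and that the other $r-1$ have been shrunk out of the likelihood:
\begin{equation}\label{eq: model}
y\mid U\sim\Normal(u_1,N^{-1}I_d).
\end{equation}
Under $Q_r$, the posterior of $u_1$ does not depend on $r$. Under $\Pi_r$, it does.

\begin{Thm}\label{thm: posterior}
Let $1\le j\le r-2$ and $m=r-1-j$. Let $y'$ denote the first $j$ coordinates of $y$. For every $\Sigma$, $N$ and $y$,
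\[
\Pi_r\Big\{\sum_{k>j}u_1(k)^2\le\frac{m}{8(N\|y'\|+r)}\ \Big|\ y\Big\}\le e^{-0.3m}.
\]
\end{Thm}

The bound does not involve the eigenvalues. It therefore also holds under any hyper-prior on $\lambda_1\ge\dots\ge\lambda_d$ with the eigenvectors fixed.

\begin{Cor}\label{cor: rate}
Suppose that the true unit vector in \eqref{eq: model} satisfies $\sum_kk^{2\beta}u_0(k)^2\le M$ for fixed $\beta,M>0$. If $N\to\infty$, $r\le N$ and $r/N^{1/(2\beta+1)}\to\infty$, then for any sequence of eigenvalues or hyper-priors,
\[
\Pi_r\Big(\|u_1-u_0\|\le\tfrac18\sqrt{r/N}\ \Big|\ y\Big)\to0\quad\text{in probability}.
\]
\end{Cor}

In this range $\sqrt{r/N}$ is of larger order than the usual nonparametric rate $N^{-\beta/(2\beta+1)}$.

\section{Large-rank Properties}\label{sec: large}

We now let $r\to\infty$. The dimension $d$ and the precisions may depend on $r$. Put $\rho_r(A)=r^{-1}\#\{k:\omega_k\in A\}$.

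\begin{Assmp}\label{assmp}
The precisions satisfy the following conditions.
\begin{itemize}
\item[(1)] (Limiting Spectrum) $\rho_r$ converges vaguely on $[0,\infty)$ to a locally finite measure $\rho$ with $\rho(\{0\})=0$.
\item[(2)] (Enough Dimensions) $\rho([0,\infty))>1$, possibly infinite.
\item[(3)] (Summable Tails) $\lim_{L\to\infty}\limsup_{r\to\infty}\int_{(L,\infty)}y^{-1}\rho_r(dy)=0$.
\end{itemize}
\end{Assmp}

These conditions allow $d$ to be proportional to $r$. They also cover a fixed process with $\lambda_k\sim ck^{-\alpha}$, $\alpha>1$, truncated at any $d$ with $d/r\to\infty$. In that case we rescale so that $\omega_k=\lambda_r/\lambda_k$, and then $\rho([0,y])=y^{1/\alpha}$.

Call a measure $\rho$ on $[0,\infty)$ \emph{admissible} if it has no atom at zero, has mass greater than one, and satisfies $\int(1+y)^{-1}\rho(dy)<\infty$. The limit in Assumptions~\ref{assmp} is admissible. For $\mu\in\rR$ and $\delta>0$, set
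\[
D(y)=\sqrt{(y-\mu)^2+4\delta},\qquad b(y)=\tfrac12\{D(y)-y+\mu\},
\]
so that $b(b+y-\mu)=\delta$. Consider the equations
\begin{equation}\label{eq: gap}
\int\frac{b}{D}\,d\rho=1,\qquad\int\frac{b^2}{D}\,d\rho=\mu ,
\end{equation}
and define
\begin{equation}\label{eq: s}
\bar w=\int\frac{d\rho}{D},\qquad
s(z)=\int\frac{b(y)-b(z)}{z-y}\,\frac{\rho(dy)}{D(y)}
=\int\frac{b(y)+b(z)}{D(y)+D(z)}\,\frac{\rho(dy)}{D(y)} .
\end{equation}

\begin{Lem}\label{lem: gap}
For admissible $\rho$, the system \eqref{eq: gap} has exactly one solution $(\mu,\delta)\in\rR\times(0,\infty)$. The corresponding function $s$ is continuous, positive and decreasing on $[0,\infty)$. It satisfies $zs(z)\to1$ as $z\to\infty$, and $\int s\,d\rho=\bar w$. If $\rho^{(i)}$ are admissible and $(1+y)^{-1}\rho^{(i)}\to(1+y)^{-1}\rho$ weakly, then $s^{(i)}\to s$ locally uniformly.
\end{Lem}

\begin{Thm}\label{thm: limit}
Suppose that Assumptions~\ref{assmp} hold.

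(i) We have $\|x_1\|^2/r\to\bar w$ in $L^1$. More generally,
\[
\max_{J\subseteq\{1,\dots,d\}}\eE\Big|\frac1r\sum_{k\in J}\big\{x_1(k)^2-s(\omega_k)\big\}\Big|\to0 .
\]

(ii) If, in addition, $\rho$ has support $[0,\infty)$ and $\int_0^1y^{-1}\rho(dy)=\infty$, then
\[
\|\cov(x_1)-s(\Omega)\|_{op}=\max_k|v_k-s(\omega_k)|\to0 .
\]
\end{Thm}

Conditioning on orthogonality thus replaces the variance $1/\omega$ by $s(\omega)$. High frequencies are left nearly unchanged, while all the lowest frequencies receive the same variance $s(0)$.

We can now answer the question about the column space. Regard $\rR^d$ as a subspace of $\ell^2$, and let $P_r=UU\trans$ be the projection onto the column space. For $\alpha>1$ and $\kappa>0$, put
\[
\phi_\kappa(t)=t^{-1/\alpha}\{(1-t)(t+\kappa)\}^{1/\alpha-1},\qquad0<t<1 .
\]

\begin{Thm}\label{thm: span}
Let $(\lambda_k)$ be a fixed nonincreasing sequence with $\lambda_k\sim ck^{-\alpha}$, where $c>0$ and $\alpha>1$. Let $r\to\infty$ and $d/r\to\infty$, and fix $f\in\ell^2$.

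(i) Under $Q_r$, $\|P_rf\|^2\to\|f\|^2$ in probability.

(ii) Under $\Pi_r$, $\|P_rf\|^2\to p_\alpha\|f\|^2$ in probability, where
\[
p_\alpha=\frac{s(0)}{\bar w}=\frac{\int_0^1\frac{t}{t+\kappa}\,\phi_\kappa(t)\,dt}{\int_0^1\phi_\kappa(t)\,dt}\in(0,1),
\]
and $\kappa$ is the unique positive root of $\int_0^1t(t-1+\kappa)\phi_\kappa(t)\,dt=0$.
\end{Thm}

The fraction $p_\alpha$ is the same for every $f$, including the leading eigenfunction of the kernel.

\section{Mutually Orthogonal Brownian Motions}\label{sec: BM}

Brownian motion is the continuum analogue of a prior whose precision is the Laplacian of a path. Take $\lambda_k=\{(k-\frac12)\pi\}^{-2}$, and represent the columns by
\[
B_\ell(t)=\sum_{k\le d}x_\ell(k)\sqrt2\sin\{(k-\tfrac12)\pi t\},\qquad 0\le t\le 1 .
\]
For $0<\mathsf m<1$, let
\[
\mathsf K=\int_0^{\pi/2}(1-\mathsf m\sin^2\theta)^{-1/2}d\theta,\qquad
\mathsf E=\int_0^{\pi/2}(1-\mathsf m\sin^2\theta)^{1/2}d\theta .
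\]

\begin{Cor}\label{cor: BM}
The equation $(2\mathsf m-1)\mathsf E=(1-\mathsf m)(3\mathsf m-1)\mathsf K$ has a unique root $\mathsf m\approx0.775$ in $(0,1)$. Evaluate $\mathsf K$ and $\mathsf E$ at this root. Under $\Pi_r$, as $r\to\infty$ and $d/r\to\infty$, the following hold.

(i) The span of $B_1,\dots,B_r$ captures, in probability, the fraction
\[
p_2=1-\mathsf E/\mathsf K\approx0.458
\]
of the squared norm of each $f\in L^2[0,1]$.

(ii) $\pi^2r\int_0^1B_1(t)^2dt\to\mathsf K\{\mathsf E-(1-\mathsf m)\mathsf K\}\approx1.54$ in $L^1$.

(iii) For each $t\in(0,1)$, the finite-dimensional distributions of $h\mapsto\sqrt r\,B_1(t+h/r)$ converge to those of a centered stationary Gaussian process. Its covariance at lag $h$ is $\pi^{-2}\int_0^\infty s(\xi^2)\cos(\pi\xi h)\,d\xi$, where $s$ corresponds to $\rho([0,y])=\sqrt y$.
\end{Cor}

Each path therefore has amplitude of order $r^{-1/2}$ and decorrelates over distances of order $1/r$. Under the CSC law, the first path is an ordinary Brownian motion, up to the truncation, for every $r$.

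\section{Discussion}\label{sec: discussion}

\paragraph{Summary.}
Imposing orthogonality sequentially and imposing it simultaneously lead to priors with different amplitudes, different smoothness and different column spaces. Under the simultaneous law, the working rank acts as a bandwidth for every column, and shrinking the scales of the surplus columns does not remove this effect.

If the sequential prior is the one intended, Lemma~\ref{lem: laws}(iii) gives an exact correction to the column updates. One uses the constrained Gaussian update as a proposal, and accepts it with probability equal to the minimum of one and the ratio of the new and old values of $dQ_r/d\Pi_r$.

\paragraph{Broader Applicability and Extensions.}
The results apply whenever the conditionals \eqref{eq: conditionals} are used with a common kernel, up to scale, at a given rank. In \citet{RS}, this is the case of one Gaussian factor per column, which is used for the baseline mode matrices. We have not treated columns that are products of several Gaussian processes, or samplers that add and delete columns during the run. Theorems~\ref{thm: beta} and~\ref{thm: posterior} cover exponentially decaying spectra, but Theorems~\ref{thm: limit} and~\ref{thm: span} do not. Corollary~\ref{cor: rate} is a lower bound in the idealized model \eqref{eq: model}. We have not proved a matching upper bound or an extension to the full tensor model.

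\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\LARGE Supplementary Materials}
\end{center}

\section{Proofs of Theoretical Results}

We write $S=XX\trans$, so that $\tr(X\trans\Omega X)=\sum_k\omega_kS_{kk}$ and $\eE S_{kk}=rv_k$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on $r$.

\subsection{Proof of Lemma \ref{lem: laws}}

(i) Under $\nu$, given $X_{-\ell}$, the direction $u_\ell$ is uniform on the unit sphere of an $n$-dimensional space. On that space, $w_\ell^{n/2-1}dw_\ell\,du_\ell$ is a multiple of Lebesgue measure. So $\Pi_r$ satisfies \eqref{eq: conditionals}.

Conversely, take a law satisfying \eqref{eq: conditionals}. Multiply it by $e^{\tr(X\trans\Omega X)/2}\prod_\ell1\{w_\ell\le M\}$, with $M$ large, and normalize. Each column is now conditionally uniform on a ball in the orthogonal complement of the others. Hence the $w_\ell$ are independent of each other and of $U$, with densities proportional to $w^{n/2-1}$ on $(0,M]$. Also, each $u_\ell$ is uniform given $U_{-\ell}$.

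Complete $U$ to a $d\times d$ orthogonal matrix by a uniformly random basis of its complement. For every $\ell\le r$, the law of this matrix is right invariant under the orthogonal group of the coordinates $\{\ell,r+1,\dots,d\}$. Since $d>r$, these groups generate $O(d)$, so $U$ is uniform. As $M$ is arbitrary, the original law is $\Pi_r$.

(ii) In polar coordinates $X=UW^{1/2}$, with $W=X\trans X$, Lebesgue measure is a multiple of $\det(W)^{(d-r-1)/2}\,dW\,dU$ \citep{Chi}. For independent Gaussian columns, $(U,W)$ therefore has density
\[
c_{d,r}\det(\Omega)^{r/2}\det(W)^{n/2-1}1\{W\succ0\}\exp\{-\tfrac12\tr(\Omega UWU\trans)\}.
\]
Since $n\ge2$, Hadamard's inequality bounds this by a constant times $\prod_\ell W_{\ell\ell}^{n/2-1}e^{-\omega_1W_{\ell\ell}/2}$. At each value $o$ of the off-diagonal part of $W$, the density is continuous in $o$ for almost every value of the diagonal. Dominated convergence gives all the claims.

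(iii) Let $\Omega_\ell$ be the compression of $\Omega$ to the complement of $X_{1:\ell-1}$. Under $Q_r$, the conditional density of $(u_\ell,w_\ell)$ given $X_{1:\ell-1}$ is a constant times
\[
\det(\Omega_\ell)^{1/2}\,w_\ell^{(d-\ell+1)/2-1}\exp(-w_\ell u_\ell\trans\Omega u_\ell/2).
\]
Jacobi's identity gives $\det\Omega_\ell=\det\Omega\cdot\det(U_{1:\ell-1}\trans\Sigma U_{1:\ell-1})$. Multiplying over $\ell$ and dividing by \eqref{eq: Pi} leaves a multiple of
\[
\prod_{\ell<r}w_\ell^{(r-\ell)/2}\det(U_{1:\ell}\trans\Sigma U_{1:\ell})^{1/2}=\prod_{\ell<r}\det(X_{1:\ell}\trans\Sigma X_{1:\ell})^{1/2}.
\]
\hfill$\square$

\subsection{Moment Identities}

\begin{Lem}[Auxiliary Result]\label{lem: aux}
The following hold under $\Pi_r$.

(a) $v_k\le\lambda_k$ and $\sum_k\omega_kv_k=n$. The function $\log Z$ is convex in $(\omega_k)$, with $\partial\log Z/\partial\omega_k=-rv_k/2$.

(b) $v_1\ge\dots\ge v_d$, and
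\begin{equation}\label{eq: loop}
\frac1r\eE\{w_1x_1(k)^2\}-\frac1{r^2}\eE S_{kk}^2\ \ge\ \frac1r\sum_{l:\,\omega_l\ne\omega_k}\frac{v_l-v_k}{\omega_k-\omega_l}.
\end{equation}
Every term of the sum is nonnegative. Equality holds if $\omega_k$ is a simple eigenvalue.

(c) If $\omega_k\ge\epsilon$ for all $k\in J$, then
\[
\Big\|\sum_{k\in J}x_1(k)^2-\frac1r\sum_{k\in J}S_{kk}\Big\|_{L^2}\le5|J|^{1/2}/\epsilon .
\]

(d) If $q\ge3$ and at least $q+r-1$ of the precisions are at most $L_0$, then for every set $T$ of coordinates,
\[
0\le\frac1r\sum_{k\in T}(1-\omega_kv_k)\le L_0\Big(\frac1{q-2}\sum_{k\in T}\lambda_k^2\Big)^{1/2}.
\]
\end{Lem}

\begin{proof}
(a) Use Lemma~\ref{lem: basics}(ii), the fact that $x_1\trans\Omega x_1\sim\chi^2_n$, and differentiation under the integral sign.

(b) The measure $\nu$ is invariant under rotations of rows $k$ and $l$. Along this rotation, $S_{kl}$ has derivative $S_{ll}-S_{kk}$, and $\frac12\sum_i\omega_iS_{ii}$ has derivative $(\omega_k-\omega_l)S_{kl}$. Integration by parts gives
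\[
r(v_l-v_k)=(\omega_k-\omega_l)\,\eE S_{kl}^2 .
\]
Orthogonality of the columns gives $\sum_lS_{kl}^2=(S^2)_{kk}=\sum_\ell w_\ell x_\ell(k)^2$. Both claims follow by exchangeability.

(c) Let $C_\ell$ and $C_*$ be the $J\times J$ blocks of $C(X_{-\ell})$ and $C(X)$. Given $X_{-\ell}$, the sum $\sum_Jx_\ell(k)^2$ has mean $\tr C_\ell$ and variance $2\tr C_\ell^2\le2|J|/\epsilon^2$. By Lemma~\ref{lem: basics}(ii), $0\le\tr C_\ell-\tr C_*\le1/\epsilon$. So each of these $r$ sums is within $(\sqrt{2|J|}+1)/\epsilon$ of $\tr C_*$ in $L^2$. The same holds for their average.

(d) Let $a_k\trans$ be the $k$th row of $X_{-1}$. Put $A=\sum_k\lambda_ka_ka_k\trans$ and $A_T=\sum_{k\in T}\lambda_ka_ka_k\trans$. The formula for $C(X_{-1})$ gives $1-\omega_kv_k=\lambda_k\eE(a_k\trans A^{-1}a_k)$. The sum over $T$ is therefore $\eE\tr(A_TA^{-1})$. By Cauchy--Schwarz and $A_T\preceq A$,
\[
\{\tr(A_TA^{-1})\}^2\le\tr(A_T)\tr(A^{-1}A_TA^{-1})\le\tr(A_T)\tr(A^{-1}).
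\]
By (a), $\eE\tr A_T\le r\sum_T\lambda_k^2$.

By the Schur complement formula and Lemma~\ref{lem: basics}(ii), the diagonal entry of $A^{-1}$ corresponding to column $\ell$ is at most $1/\{x_\ell\trans C(X_{-\ell})x_\ell\}$. By \eqref{eq: conditionals} and Lemma~\ref{lem: basics}(iii), this quadratic form stochastically dominates $\chi_q^2/L_0^2$. Hence $\eE\tr A^{-1}\le rL_0^2/(q-2)$. A second application of Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm: beta} and Corollary \ref{cor: proper}}

\begin{proof}[Proof of Theorem \ref{thm: beta}]
Integrate the columns $2,\dots,r$ out of \eqref{eq: Pi}. The Lebesgue density of $x_1$ is proportional to
\begin{equation}\label{eq: marginal}
\|x\|^{-(r-1)}e^{-x\trans\Omega x/2}\,\Psi(x),\qquad
\Psi(x)=\int\prod_{\ell=1}^{r-1}\Big\{\sum_{i=1}^{d-1}\zeta_i(x)\,\tilde u_\ell(i)^2\Big\}^{-n/2}d\tilde U .
\end{equation}
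Here $\zeta_1(x)\le\dots\le\zeta_{d-1}(x)$ are the eigenvalues of the compression of $\Omega$ to $x^\perp$, and $\tilde U$ is a uniform $(r-1)$-frame in $\rR^{d-1}$. The integral is nonincreasing in each $\zeta_i$.

Write $x=(Re,x'')$, where $e$ is a unit vector in $\rR^j$. We claim that every $\zeta_i$ is nondecreasing in $R$. By continuity, we may assume that the $\omega_k$ are distinct and all coordinates of $x$ are nonzero. Then $\zeta_i$ is the unique zero in $(\omega_i,\omega_{i+1})$ of the increasing function
\[
z\mapsto R^2\sum_{k\le j}\frac{e(k)^2}{\omega_k-z}+\sum_{k>j}\frac{x(k)^2}{\omega_k-z}.
\]
At this zero the first sum is negative. For $i\ge j$, all its terms are negative. For $i<j$, the second sum is positive and the total is zero. Increasing $R$ therefore moves the zero to the right. This proves the claim, and so $\Psi$ is nonincreasing in $R$.

Given $(e,x'')$, the density of $R$ is thus $R^{j-1}(R^2+\|x''\|^2)^{-(r-1)/2}$ times a nonincreasing function. Under the first factor alone, $R^2/\|x''\|^2$ has the law of $\chi^2_j/\chi^2_{r-1-j}$, with independent numerator and denominator. Multiplying a density by a nonincreasing function makes it stochastically smaller. This proves the domination.

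For $1\le j\le r-4$, it follows that
\[
\eE\|x'\|^2\le\frac{j}{r-3-j}\,\eE\|x''\|^2 .
\]
Together with $v_k\le\lambda_k$, this gives the upper bound on $\eE\|x_1\|^2$. Taking $j=1$ gives the bound on $v_1=\max_kv_k$. The lower bound follows from Lemma~\ref{lem: basics}(iii).
\end{proof}

The same domination, and the conditional normality of $x''$ given $X_{-1}$, give for $j\le r-6$
\begin{equation}\label{eq: fourth}
\eE\|x'\|^4\le\frac{j(j+2)}{(r-3-j)(r-5-j)}\,\eE\|x''\|^4,\qquad
\eE\|x''\|^4\le3\Big(\sum_{k>j}\lambda_k\Big)^2 .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor: proper}]
The cases $j=0$ and $j=d$ are immediate. Otherwise, $Z(\Omega)$ is a multiple of $\int\prod_\ell(u_\ell\trans\Omega u_\ell)^{-n/2}dU$. This is at least a positive multiple of the moment of order $-n/2$ of $\Bet\{(d-j)/2,j/2\}$. That moment is infinite when $j\ge r-1$.

For $j\le r-2$, replace the zero eigenvalues by a small $\epsilon>0$, obtaining $\Omega^\epsilon$. By Theorem~\ref{thm: beta} and $\eE\|x''\|^2\le\sum_{k>j}\lambda_k$, the laws of $w_1$ are tight as $\epsilon\downarrow0$. Hence there is an $M$ for which $\{\max_\ell w_\ell\le M\}$ has probability at least $1/2$ for all small $\epsilon$. It follows that $Z(\Omega^\epsilon)\le2\nu(\max_\ell w_\ell\le M)<\infty$. Now let $\epsilon\downarrow0$ and use monotone convergence.
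\end{proof}

\subsection{Proofs of Theorem \ref{thm: posterior} and Corollary \ref{cor: rate}}

\begin{proof}[Proof of Theorem \ref{thm: posterior}]
By \eqref{eq: marginal}, the prior density of $u_1$ on the sphere is proportional to $(u\trans\Omega u)^{-n/2}\Psi(u)$. Write $u_1=(\sqrt{1-\tau}\,e,\sqrt\tau\,e'')$ with unit vectors $e$ and $e''$, and write $y=(y',y'')$.

The uniform measure contributes the factor $\tau^{(d-j)/2-1}(1-\tau)^{j/2-1}$. Both $\Psi(u)$ and $(u\trans\Omega u/\tau)^{-n/2}$ are nondecreasing in $\tau$ and unchanged by $e''\mapsto-e''$. Also $d-j-n=m$. Given $e$ and the unordered pair $\pm e''$, the posterior density of $\tau$ is therefore $\tau^{m/2-1}\psi(\tau)$, where $\psi$ is a nondecreasing function times
\[
(1-\tau)^{j/2-1}\exp\big(N\sqrt{1-\tau}\,\langle y',e\rangle\big)\cosh\big(N\sqrt\tau\,\langle y'',e''\rangle\big).
\]
On $(0,1/2]$, the logarithmic derivative of this expression is at least $-a$, where $a=N\|y'\|+r$. Hence $\psi(\tau/4)\le e^{3a\tau/4}\psi(\tau)$ on that interval. With $\epsilon=m/(8a)\le1/8$,
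\[
\int_0^\epsilon\tau^{m/2-1}\psi(\tau)\,d\tau
=2^{-m}\int_0^{4\epsilon}\tau^{m/2-1}\psi(\tau/4)\,d\tau
\le2^{-m}e^{3m/8}\le e^{-0.3m}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: rate}]
Take $j=\lfloor r/2\rfloor$. Since $j\le N/2$, we have $\|y'\|\le2$ with probability tending to one. On that event, Theorem~\ref{thm: posterior} shows that $\sum_{k>j}u_1(k)^2>(r/2-1)/(24N)$ with posterior probability tending to one. On the other hand, $\sum_{k>j}u_0(k)^2\le Mj^{-2\beta}=o(r/N)$. The result follows from the triangle inequality and $48^{-1/2}>1/8$.
\end{proof}

\subsection{Proof of Lemma \ref{lem: gap}}

Put $\xi=y-\mu$ and $\theta=b/D=(1-\xi/D)/2\in(0,1)$. Direct differentiation gives
\[
\partial_\mu\theta=\frac{2\delta}{D^3},\qquad
\partial_\delta\theta=\frac{\xi}{D^3},\qquad
\partial_\delta(b\theta)=\frac{2\delta}{D^3},\qquad
\partial_\mu(b\theta)=\theta-\frac{\delta\xi}{D^3}.
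\]
For fixed $\delta$, the integral $\int\theta\,d\rho$ increases strictly in $\mu$, from zero to the mass of $\rho$. So the first equation in \eqref{eq: gap} defines a smooth function $\mu(\delta)$. Along this curve, let
\[
H(\delta)=\int b\theta\,d\rho-\mu=\int\Big(\frac\delta D-y\theta\Big)d\rho .
\]
With $A_0=\int D^{-3}d\rho$ and $A_1=\int\xi D^{-3}d\rho$, we obtain
\[
\mu'=-\frac{A_1}{2\delta A_0},\qquad H'=2\delta A_0+\frac{A_1^2}{2A_0}>0 .
\]
This proves uniqueness.

For existence, choose $L$ with $\rho([0,L])>1$ and $\epsilon>0$ with $\rho([0,\epsilon])\le1/2$. Since $\theta$ decreases in $y$, we have $\theta(L)\le1/\rho([0,L])<1$. Hence $\mu(\delta)\le L+c_1\sqrt\delta$ for a constant $c_1$.

For $\delta\le1$ we then have $\delta/D\le\min\{\sqrt\delta/2,\ \delta/(y-L-c_1)_+\}$, so $\int\delta D^{-1}d\rho\to0$ as $\delta\downarrow0$. Since $\int y\theta\,d\rho\ge\epsilon/2$, the function $H$ is negative near zero. If $H$ were negative everywhere, we would have $\mu(\delta)>0$, and so $D\lesssim\sqrt\delta$ on $[0,L]$ for $\delta\ge1$. This would give $H'\gtrsim\delta^{-1/2}$ and $H\to\infty$, a contradiction.

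The function $b$ is strictly convex and decreasing, so the first formula in \eqref{eq: s} shows that $s$ is positive and decreasing. The second formula and dominated convergence give continuity, and give $zs(z)\to\int\theta\,d\rho=1$. Symmetrizing the second formula,
\[
\int s\,d\rho=\frac12\iint\frac{b(y)+b(z)}{D(y)D(z)}\,\rho(dy)\rho(dz)=\bar w .
\]

Finally, all the integrands above, and their derivatives in $(\mu,\delta)$, are continuous and $O\{(1+y)^{-1}\}$, locally uniformly in $(\mu,\delta)$. Strict monotonicity in $\mu$ gives $\mu^{(i)}(\delta)\to\mu(\delta)$, and hence $H^{(i)}\to H$ pointwise. Strict monotonicity of $H$ gives convergence of the roots. So $s^{(i)}\to s$ pointwise, and the convergence is locally uniform because the functions are monotone and the limit is continuous. \hfill$\square$

\subsection{Proof Outline of Theorem \ref{thm: limit}}

We first find the limit of $r^{-2}\log Z$, up to an additive constant, when the precisions take finitely many values. We then pass to general spectra by deleting the largest precisions and rounding the others. Lemma~\ref{lem: aux}(d) controls the deletion, and Theorem~\ref{thm: beta} controls the rounding. This gives a law of large numbers for sums over all columns, which Lemma~\ref{lem: aux}(c) transfers to a single column.

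We use two standard facts. First, if differentiable convex functions converge pointwise on an open set, their gradients converge wherever the limit is differentiable. Second, suppose that
\begin{equation}\label{eq: chernoff}
2r^{-2}\log\eE e^{-tV_r/2}\to\Lambda(t)\quad\text{for all $t$ near zero}.
\end{equation}
If $\Lambda$ is differentiable at zero, then Markov's inequality gives $r^{-2}V_r\to-\Lambda'(0)$ in probability.

\subsection{Proof Details of Theorem \ref{thm: limit}}

\begin{Lem}[Finitely Many Precisions]\label{lem: atomic}
Split the coordinates into $K$ groups of sizes $d_a$, where $d_a/r\to\rho_a>0$ and $\bar\rho=\sum_a\rho_a>1$. For $y\in(0,\infty)^K$, let $F_r(y)$ be the value of $2r^{-2}\log Z$ when group $a$ has precision $y_a$. Let $s_y$ be the function \eqref{eq: s} for the measure with masses $\rho_a$ at the points $y_a$. Then $F_r(y)-F_r(1,\dots,1)$ converges to a continuously differentiable function $F$ with $\partial_aF(y)=-\rho_as_y(y_a)$.
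\end{Lem}

\begin{proof}
By Lemma~\ref{lem: aux}(a), the functions $F_r$ are convex and locally Lipschitz, uniformly in $r$. Let $F$ be a subsequential limit of $F_r-F_r(1,\dots,1)$. It suffices to prove the gradient formula at each point of differentiability of $F$ that has distinct coordinates. Indeed, such points have full measure and the proposed gradient is continuous by Lemma~\ref{lem: gap}, so $F$ is then continuously differentiable and uniquely determined.

Fix such a point, labeled so that $y_1<\dots<y_K$. Put $s_a=-\partial_aF(y)/\rho_a$ and $w=\sum_a\rho_as_a$.

\smallskip
\emph{Step 1: A quadratic equation.}
Remove one coordinate from the first group, label it $0$, and give it precision $z>0$. By Lemma~\ref{lem: aux}(a), this changes $F_r$ by $O(1/r)$, locally uniformly in $y$. The limit $F$ is therefore unchanged. So, for each $z$, the variances in group $a$ tend to $s_a$. By \eqref{eq: chernoff}, applied to a common shift of $y_1,\dots,y_K$, we also have $r^{-2}\tr S\to w$ in probability.

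By Lemma~\ref{lem: aux}(c), $w_1/r\to w$ in probability. The convergence also holds in $L^2$, because $w_1$ is stochastically dominated by a constant times $\chi^2_d$. Lemma~\ref{lem: aux}(a) gives
\begin{equation}\label{eq: sumrule}
\sum_a\rho_ay_as_a=\bar\rho-1,
\end{equation}
so $w>0$.

Let $\sigma_r(z)=\eE\,x_1(0)^2\le1/z$. Its derivative is $\sigma_r'(z)=-\frac r2\var(S_{00}/r)$. Hence $\sigma_r$ is nonincreasing, and
\[
\int_\epsilon^\infty\var(S_{00}/r)\,dz\le\frac{2}{r\epsilon}\qquad\text{for every }\epsilon>0 .
\]
Along a further subsequence, $\sigma_r$ converges everywhere to a nonincreasing function $\sigma$, and $\var(S_{00}/r)\to0$ for almost every $z$. The equality case of \eqref{eq: loop}, with $k=0$, now gives
\[
w\sigma(z)-\sigma(z)^2=\sum_a\rho_a\frac{s_a-\sigma(z)}{z-y_a}\qquad\text{for almost every }z>0 .
\]
Equivalently, $\Gamma^2=R$ almost everywhere, where
\[
G(z)=\sum_a\frac{\rho_a}{z-y_a},\qquad
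\Gamma=w+G-2\sigma,\qquad
R(z)=\{w+G(z)\}^2-4\sum_a\frac{\rho_as_a}{z-y_a}.
\]
In particular, the rational function $R$ is nonnegative on $(0,\infty)$.

\smallskip
\emph{Step 2: Double zeros.}
On $(y_a,y_{a+1})$, the function $\Gamma$ tends to $+\infty$ at the left end and to $-\infty$ at the right end. Since $\sigma$ is nonincreasing, $\Gamma(z-)\le\Gamma(z)\le\Gamma(z+)$. Also $\Gamma(z\pm)^2=R(z)$.

Let $z_a$ be the infimum of the points of this interval at which $\Gamma<0$. Then $0\le\Gamma(z_a-)\le\Gamma(z_a+)\le0$, so $R(z_a)=0$. Since $R\ge0$, this zero is at least double.

The polynomial $R(z)\prod_a(z-y_a)^2$ has degree $2K$ and leading coefficient $w^2$. We have found $2K-2$ of its zeros. Thus, for some real $\mu$ and $\delta$,
\begin{equation}\label{eq: factor}
R(z)=\{(z-\mu)^2+4\delta\}M(z)^2,\qquad
M(z)=w\,\frac{\prod_{a<K}(z-z_a)}{\prod_{a\le K}(z-y_a)}=\sum_a\frac{c_a}{z-y_a}.
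\end{equation}
Interlacing gives $c_a>0$, and $\sum_ac_a=w$. Put $\xi_a=y_a-\mu$. Comparing the double poles gives $c_a^2(\xi_a^2+4\delta)=\rho_a^2$. So $D_a=(\xi_a^2+4\delta)^{1/2}$ is positive, and $c_a=\rho_a/D_a$. Set $b_a=(D_a-\xi_a)/2$.

\smallskip
\emph{Step 3: Identification.}
Put $m_i=\sum_a\rho_a\xi_a^i/D_a$. Comparing the coefficients of $(z-\mu)^{-1}$ and $(z-\mu)^{-2}$ at infinity in \eqref{eq: factor} gives
\[
2w\bar\rho-4w=2wm_1,\qquad
\bar\rho^2+2w\sum_a\rho_a\xi_a-4\sum_a\rho_as_a\xi_a=m_1^2+2wm_2+4\delta w^2 .
\]
The first relation says that $m_1=\bar\rho-2$, that is, $\sum_a\rho_ab_a/D_a=1$. By \eqref{eq: sumrule}, $\sum_a\rho_as_a\xi_a=\bar\rho-1-\mu w$. The second relation therefore becomes
\[
4\mu=\sum_a\rho_a\frac{2\xi_a^2+4\delta-2\xi_aD_a}{D_a}=4\sum_a\rho_a\frac{b_a^2}{D_a}.
\]
These are the equations \eqref{eq: gap}.

They imply $\mu>0$, and then $R\ge0$ near $\mu$ implies $\delta\ge0$. If $\delta=0$, then $b_a\ge0$ and $b_a(b_a-\mu)=-y_ab_a$. The two equations would give $\sum_a\rho_ay_ab_a/D_a=0$, which contradicts the first. So $\delta>0$, and $(\mu,\delta)$ is the solution in Lemma~\ref{lem: gap}.

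By \eqref{eq: s}, $w+G-DM=2s_y$. Hence \eqref{eq: factor} reads
\[
4\sum_a\frac{\rho_as_a}{z-y_a}=2s_y(z)\{w+G(z)+D(z)M(z)\}.
\]
The last factor has residue $2\rho_a$ at $y_a$. Therefore $s_a=s_y(y_a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: limit}]
Take $j=\lfloor r/2\rfloor$. Since $\rho(\{0\})=0$, the precision $\omega_{j+1}$ is bounded away from zero. Assumptions~\ref{assmp} then give $\sum_{k>j}\lambda_k\lesssim r$. By \eqref{eq: length} and \eqref{eq: fourth},
\begin{equation}\label{eq: apriori}
\eE w_1\lesssim r,\qquad\eE w_1^2\lesssim r^2,\qquad\max_kv_k\lesssim1 .
\end{equation}
Applying \eqref{eq: fourth} again, with $j$ fixed, gives
\begin{equation}\label{eq: head}
\eE\Big\{\sum_{k\le j}x_1(k)^2\Big\}^2\lesssim1\qquad\text{for each fixed }j .
\end{equation}
The bound on $\eE w_1$ remains valid, uniformly, if each precision is replaced by a number at least half as large, and if coordinates are deleted so that more than $r$ remain. By Assumption (2), we can fix $L_0$ and $c_0>0$ such that at least $(1+c_0)r$ of the precisions are at most $L_0-1$ for all large $r$.

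\smallskip
\emph{Step 1: Perturbing a set of precisions.}
Fix $0<\epsilon<1<L_1$, and let $J=J_r$ be any subset of $\{k:\epsilon\le\omega_k\le L_1\}$. Passing to a subsequence, assume that the part of $\rho_r$ contributed by $J$ converges weakly to a measure $\rho^J\le\rho$.

For $|t|\le\epsilon/2$, let $\Omega^t$ be obtained by adding $t$ to the precisions in $J$. Its limiting measure is admissible. Let $s^t$ be the corresponding function \eqref{eq: s}. We claim that
\begin{equation}\label{eq: Lambda}
\Lambda_r(t):=\frac2{r^2}\log\frac{Z(\Omega^t)}{Z(\Omega)}\ \longrightarrow\ -\int_0^t\!\int s^h(y+h)\,\rho^J(dy)\,dh .
\end{equation}

First delete the coordinates in $T=\{k:\omega_k>L\}$, where $L>L_0+L_1$ is not an atom of $\rho$. To bound the effect, multiply their variances by $\gamma\in(0,1]$, and let $g$ be as in Lemma~\ref{lem: laws}(ii). By Lemma~\ref{lem: aux}(a) and (d), uniformly in $t$ and $\gamma$,
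\[
\Big|\frac{d}{d\gamma}\,\frac2{r^2}\log g(0)\Big|\lesssim\Big(\frac1r\sum_{k\in T}\lambda_k^2\Big)^{1/2}.
\]
For independent Gaussian columns, the inner products are sums of independent contributions from $T$ and from its complement. The latter contribution has a bounded continuous density. So, as $\gamma\downarrow0$, $g(0)$ tends to its value for the system with $T$ deleted.

The factor $c_{d,r}$ and the contribution of $T$ to $\det\Omega$ cancel in the ratio defining $\Lambda_r(t)$. Deleting $T$ therefore changes $\Lambda_r(t)$ by at most a constant times $(r^{-1}\sum_T\lambda_k^2)^{1/2}$. By Assumption (3), the upper limit of this quantity as $r\to\infty$ vanishes as $L\to\infty$.

Next choose a partition of $[0,L]$, of mesh at most $\eta$, whose points are not atoms of $\rho$. Round each remaining $\omega_k$ up to a partition point before adding $t$. By Lemma~\ref{lem: aux}(a) and the bound on $\eE w_1=\sum_kv_k$, this changes $\Lambda_r(t)$ by $O(\eta)$.

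Group the coordinates by their rounded value and by membership of $J$. The group sizes divided by $r$ converge. Groups of size $o(r)$ can be merged into another group at a cost $o(1)$, by Lemma~\ref{lem: aux}(a). Lemma~\ref{lem: atomic} now gives \eqref{eq: Lambda} for the truncated and rounded system. For that system the integrand is at most $2/\epsilon$, since it is a limit of variances $v_k\le\lambda_k$. Let $L\to\infty$ and $\eta\to0$. The continuity statement of Lemma~\ref{lem: gap} and dominated convergence prove \eqref{eq: Lambda}.

\smallskip
\emph{Step 2: Part (i).}
By Lemma~\ref{lem: gap}, the limit in \eqref{eq: Lambda} has derivative $-\int s\,d\rho^J$ at zero. Apply \eqref{eq: chernoff} with $V_r=\sum_JS_{kk}$, and then Lemma~\ref{lem: aux}(c). This gives
\[
\frac1r\sum_{k\in J}\{x_1(k)^2-s(\omega_k)\}\to0
\]
in probability, and in $L^1$ by \eqref{eq: apriori}. Every subsequence has a further subsequence to which the argument applies, so the convergence holds along the whole sequence.

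For a general set $J$, the coordinates with $\omega_k<\epsilon$ contribute $O\{\rho_r([0,\epsilon])\}$ in $L^1$, by \eqref{eq: apriori}. Those with $\omega_k>L_1$ contribute $O\{\int_{(L_1,\infty)}y^{-1}\rho_r(dy)\}$. Both are negligible as $\epsilon\to0$ and $L_1\to\infty$. Since the sets $J_r$ were arbitrary and $\int s\,d\rho_r\to\int s\,d\rho=\bar w$, part (i) follows.

\smallskip
\emph{Step 3: Part (ii).}
Part (i), applied to the set where $v_k>s(\omega_k)$ and to its complement, gives
\begin{equation}\label{eq: average}
\frac1r\sum_k|v_k-s(\omega_k)|\to0 .
\end{equation}
Consider indices $k=k_r$ along which $\omega_k\to z\in[0,\infty]$ and $v_k\to\sigma$. If $z=\infty$, then both $v_k$ and $s(\omega_k)$ tend to zero. Suppose that $z<\infty$. Every open subinterval of $(0,\infty)$ contains at least a constant times $r$ of the precisions. So \eqref{eq: average}, the monotonicity of $(v_k)$ and the continuity of $s$ give $\sigma\ge s(z)$. If $z>0$, they also give $\sigma\le s(z)$.

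It remains to show that any limit point $\sigma$ of $v_1$ is at most $s(0)$. Suppose that $\sigma>s(0)$. We have $\omega_1\to0$. By \eqref{eq: loop}, \eqref{eq: apriori} and \eqref{eq: head}, for each $\eta>0$ and all large $r$,
\[
\frac1r\sum_{l:\,\eta<\omega_l<1}\frac{v_1-v_l}{\omega_l}\le\frac1r\eE\{w_1x_1(1)^2\}\lesssim1,
\]
with a constant that does not depend on $\eta$. By \eqref{eq: average}, the lower limit of the left side is at least $\{\sigma-s(0)\}\int_{(\eta,1)}y^{-1}\rho(dy)$. This diverges as $\eta\downarrow0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm: span}}

The map $f\mapsto\|P_rf\|$ is $1$-Lipschitz. We may therefore assume that $f$ is a unit vector with finitely many nonzero coordinates.

\begin{proof}[Proof of (i)]
In this proof, probabilities and expectations are under $Q_r$. Let $C_\ell=C(X_{1:\ell})$, with $C_0=\Sigma$. Let $I_j$ be the projection onto the first $j$ coordinates, and let $T_j=\sum_{k=j+1}^\infty\lambda_k\asymp j^{1-\alpha}$. For any fixed vector $e$, Cauchy--Schwarz gives
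\begin{equation}\label{eq: ratio}
\eE\{(e\trans u_{\ell+1})^2\mid X_{1:\ell}\}
\ge\frac{\{\eE(|e\trans x_{\ell+1}|\mid X_{1:\ell})\}^2}{\eE(w_{\ell+1}\mid X_{1:\ell})}
=\frac2\pi\,\frac{e\trans C_\ell e}{\tr C_\ell}.
\end{equation}

Suppose that the claim fails. Then, for some $\eta>0$ and infinitely many $r$, the event $\|P_rf\|^2\le1-2\eta$ has probability at least $4\eta$. We show that there are $c_2>0$ and $\ell_0$, not depending on $r$, such that $\eE(f\trans u_{\ell+1})^2\ge c_2/\ell$ for $\ell_0\le\ell<r$ and all large such $r$. This contradicts $\sum_\ell(f\trans u_\ell)^2\le1$.

First, let $j=\lfloor\eta\ell/\pi\rfloor$. If $\tr C_\ell>2T_j$, then Lemma~\ref{lem: basics}(ii) gives $\tr(I_jC_i)\ge\frac12\tr C_i$ for all $i<\ell$. By \eqref{eq: ratio},
\[
j\ge\sum_{i=0}^{\ell-1}\eE\|I_ju_{i+1}\|^2\ge\frac\ell\pi\,Q_r(\tr C_\ell>2T_j).
\]
So $\tr C_\ell\le2T_j$ with probability at least $1-\eta$.

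Second, let $z_i=x_i+(\Sigma-C_{i-1})^{1/2}g_i$, where the $g_i$ are independent standard Gaussian vectors, independent of $X$. The $z_i$ are independent $\Normal(0,\Sigma)$ vectors, and $\eE(z_i\mid X)=x_i$. For a fixed matrix $A$ and a standard Gaussian matrix $G$ with $\ell$ columns, $\eE\|AG\|_{op}\le\|A\|_F+\sqrt\ell\,\|A\|_{op}$ \citep[Proposition 10.1]{HMT}. By Jensen's inequality, for every integer $L\ge2$,
\[
\eE\|(I-I_{L\ell})X_{1:\ell}\|_{op}\le T_{L\ell}^{1/2}+(\ell\lambda_{L\ell})^{1/2}\lesssim(L\ell)^{(1-\alpha)/2},
\]
with a constant that does not depend on $L$ or $\ell$. By Lemma~\ref{lem: basics}(iii), each $w_i$ with $i\le\ell$ stochastically dominates $\lambda_{2\ell}\chi^2_\ell$. So $\min_{i\le\ell}w_i\ge\ell\lambda_{2\ell}/2\asymp\ell^{1-\alpha}$, except on an event of probability at most $\ell e^{-\ell/16}$. We can therefore choose $L$ and $\ell_0$ so that, for $\ell\ge\ell_0$, we have $I_{L\ell}f=f$ and
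\[
\|(I-I_{L\ell})U_{1:\ell}\|_{op}^2\le\eta\quad\text{with probability at least }1-\eta .
\]

The two events just found and the event $\|P_rf\|^2\le1-2\eta$ occur together with probability at least $2\eta$. On their intersection, $V=I_{L\ell}U_{1:\ell}$ satisfies $V\trans V\succeq(1-\eta)I$ and $\|V\trans f\|^2\le1-2\eta$. The vector $y=f-V(V\trans V)^{-1}V\trans f$ is supported on the first $L\ell$ coordinates and is orthogonal to $X_{1:\ell}$. Moreover,
\[
f\trans y=\|y\|^2\ge1-\frac{1-2\eta}{1-\eta}\ge\eta .
\]
Lemma~\ref{lem: basics}(i) gives $f\trans C_\ell f\ge\eta\lambda_{L\ell}$. Finally, \eqref{eq: ratio} gives
\[
\eE(f\trans u_{\ell+1})^2\ge\frac{2\eta^2\lambda_{L\ell}}{\pi T_j}\ge\frac{c_2}{\ell}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Rescale so that $\omega_k=\lambda_r/\lambda_k$. This does not change the law of $P_r$. The hypotheses of Theorem~\ref{thm: limit}(ii) hold with $\rho([0,y])=y^{1/\alpha}$, and $\|\Omega f\|\to0$.

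For $t\ge0$, let $\eE_t$ denote expectation under the law \eqref{eq: Pi} with precision $\Omega_t=\Omega+tff\trans$. Only a bounded number of eigenvalues have changed, so Theorem~\ref{thm: limit}(ii) applies, in an eigenbasis of $\Omega_t$, with the same $\rho$. Since $\|\Omega_tf-tf\|\to0$ and $s$ is bounded and continuous,
\[
\eE_t(f\trans x_1)^2=f\trans s(\Omega_t)f+o(1)\to s(t).
\]
The left side is nonincreasing in $t$, by convexity of $\log Z$. So bounded convergence gives
\[
\frac2r\log\eE e^{-tf\trans Sf/2}=-\int_0^t\eE_h(f\trans x_1)^2\,dh\to-\int_0^ts(h)\,dh .
\]
By Markov's inequality with a small $t>0$, $\Pi_r\{f\trans Sf/r\le s(0)-\eta\}\to0$ for every $\eta>0$. The variable $f\trans Sf/r$ is nonnegative and its mean tends to $s(0)$. Hence it converges to $s(0)$ in $L^1$.

Since $\|P_rf\|^2=\sum_\ell(f\trans x_\ell)^2/w_\ell$, exchangeability gives
\[
\eE\Big|\|P_rf\|^2-\frac{f\trans Sf}{r\bar w}\Big|
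\le\{\eE(f\trans x_1)^4\}^{1/2}\Big\{\eE\Big(\frac r{w_1}-\frac1{\bar w}\Big)^2\Big\}^{1/2}.
\]
The first factor is bounded, by \eqref{eq: head}. The second tends to zero. Indeed, $w_1/r\to\bar w$ in probability, and $w_1$ stochastically dominates a positive constant times $\chi^2_r$ by Lemma~\ref{lem: basics}(iii), so $r/w_1$ is bounded in $L^4$. Thus $\|P_rf\|^2\to s(0)/\bar w$.

To evaluate the limit, let $b_0=b(0)$ and $\kappa=\delta/b_0^2$. Then $\mu=b_0(1-\kappa)$, and $(\mu,\delta)\mapsto(b_0,\kappa)$ is a bijection from $\rR\times(0,\infty)$ onto $(0,\infty)^2$. Substitute $b(y)=b_0t$. Since $db/dy=-b/D$,
\begin{equation}\label{eq: subst}
y=b_0\frac{(1-t)(t+\kappa)}{t},\qquad
\frac{\rho(dy)}{D(y)}=\frac1\alpha\,b_0^{1/\alpha-1}\phi_\kappa(t)\,dt,\qquad
\frac{b_0-b(y)}{y}=\frac t{t+\kappa}.
\end{equation}
The equations \eqref{eq: gap} are thus equivalent to
\[
b_0^{1/\alpha}\int_0^1t\,\phi_\kappa(t)\,dt=\alpha,\qquad\int_0^1t(t-1+\kappa)\phi_\kappa(t)\,dt=0 .
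\]
The first determines $b_0$ from $\kappa$. By Lemma~\ref{lem: gap}, the second therefore has exactly one positive root. Substituting \eqref{eq: subst} into \eqref{eq: s} gives the formula for $p_\alpha$.
\end{proof}

\subsection{Proof of Corollary \ref{cor: BM}}

Let $\tilde x=\pi r\,x_1$. This rescaling gives the precisions $\omega_k=\{(k-\frac12)/r\}^2$ and the limit $\rho([0,y])=\sqrt y$.

(i) and (ii). Put $\varphi(t)=t(1-t)(t+\kappa)$ and $M_i=\int_0^1t^i\varphi(t)^{-1/2}dt$. The equation for $\kappa$ is $M_2=(1-\kappa)M_1$. Since $\int_0^1\varphi'\varphi^{-1/2}dt=0$, we also have $3M_2=2(1-\kappa)M_1+\kappa M_0$. So the equation is equivalent to $(1-\kappa)M_1=\kappa M_0$.

With $\mathsf m=1/(1+\kappa)$ and $t=\cos^2\theta$,
\[
M_0=2\sqrt{\mathsf m}\,\mathsf K,\qquad
M_1=\frac{2\{\mathsf E-(1-\mathsf m)\mathsf K\}}{\sqrt{\mathsf m}},\qquad
\int_0^1\frac{\kappa\,dt}{(t+\kappa)\sqrt{\varphi(t)}}=2\sqrt{\mathsf m}\,\mathsf E .
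\]
The last formula uses $\int_0^{\pi/2}(1-\mathsf m\sin^2\theta)^{-3/2}d\theta=\mathsf E/(1-\mathsf m)$. The first two formulas turn the equation for $\kappa$ into the stated equation for $\mathsf m$. The first and third give $p_2=1-\mathsf E/\mathsf K$.

By \eqref{eq: subst}, $b_0^{1/2}M_1=2$, and so
\[
\bar w=\tfrac12b_0^{-1/2}M_0=\tfrac14M_0M_1=\mathsf K\{\mathsf E-(1-\mathsf m)\mathsf K\}.
\]
Now apply Theorems~\ref{thm: span}(ii) and~\ref{thm: limit}(i), noting that $\pi^2r\int_0^1B_1^2=\|\tilde x\|^2/r$.

(iii) A linear combination $\sum_ic_i\sqrt r\,B_1(t+h_i/r)$ equals $r^{-1/2}\sum_ka_k\tilde x(k)$, where the coefficients
\[
a_k=\frac{\sqrt2}{\pi}\sum_ic_i\sin\{(k-\tfrac12)\pi(t+h_i/r)\}
\]
are bounded. Given their absolute values, the coordinates of $\tilde x$ have independent symmetric signs.

Writing $a_k^2=\int_0^\infty1\{a_k^2>z\}\,dz$ and using Theorem~\ref{thm: limit}(i), we get
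\[
\frac1r\sum_ka_k^2\{\tilde x(k)^2-s(\omega_k)\}\to0\quad\text{in }L^1 .
\]
The same theorem shows that, for each fixed $q$, the sum of $\tilde x(k)^2/r$ over a residue class modulo $q$ tends to $\bar w/q$. Hence $\max_k\tilde x(k)^2/r\to0$ in probability.

Expand $a_k^2$ by the product formula for sines. The terms containing $\cos[(k-\frac12)\pi\{2t+(h_i+h_{i'})/r\}]$ contribute $O(1/r)$ to $r^{-1}\sum_ka_k^2s(\omega_k)$. This follows by Abel summation, since $s$ is bounded and monotone and $0<t<1$. The remaining terms are Riemann sums, which converge to
\[
\pi^{-2}\sum_{i,i'}c_ic_{i'}\int_0^\infty s(\xi^2)\cos\{\pi\xi(h_i-h_{i'})\}\,d\xi .
\]
Lindeberg's theorem, applied conditionally on the absolute values, and the Cram\'er--Wold device complete the proof. \hfill$\square$

\end{document}
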